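# THE ACCURACY LIMIT OF FEDERATED SPLITTING WITH LINEAR ERROR COMPENSATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error compensation makes compressed messages correct on average. This paper asks whether it also makes the iterates of `FedSplit` correct on average. We study the long-run error of the averaged iterates, in the worst case over $L$-smooth, $\mu$-strongly convex problems of any size and over compressors with error at most $\epsilon$. We compute this bias exactly for `Eco-FedSplit`. As its parameter $\lambda$ tends to zero, the bias tends to $(\sqrt\kappa-1/\sqrt\kappa)\epsilon$, where $\kappa=L/\mu$, which corrects the published bound $\lambda\epsilon$. We then optimize over all time-invariant linear compensation rules with finite memory. At step-size $\gamma$, the optimal bias is at most $(\sqrt\kappa-1/\sqrt\kappa)\epsilon/(1+\gamma\sqrt{\mu L})$ and at least half of this value. The upper bound is exact if and only if $\gamma(L-\mu)\le(1+\gamma\sqrt{\mu L})^2$. Arbitrary accuracy therefore requires large step-sizes, and we obtain it by feeding the error back with the opposite sign.

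***Index Terms*—** Federated learning, operator splitting, error feedback, noise shaping, worst-case analysis

## 1. INTRODUCTION

In federated learning, workers train a common model by exchanging vectors with a master, and these exchanges often dominate the cost. `FedSplit` [1] needs few of them. It applies Peaceman–Rachford splitting and converges linearly to the exact optimum of smooth, strongly convex problems.

Each exchange can be made cheaper by compression. The resulting loss of accuracy is commonly reduced by error compensation, which adds past compression errors to the next message [2]. For gradient methods, a Hessian-weighted version prevents errors from accumulating on quadratics [3], and tight rates are known under contractive compression [4, 5].

Less is known for splitting methods. Khirirat, Magnússon and Johansson [6] introduced `Eco-FedSplit` and stated that its limiting error is at most $\lambda\epsilon$, where $\epsilon$ is the compressor precision and $\lambda\in(0,1]$ is a free parameter. Tudose et al. [7] bound the limiting error of a related method, without a matching lower bound. Exact convergence is possible with other mechanisms, such as compressing differences at a shrinking scale [8]. What error compensation itself can achieve with a fixed compressor appears not to have been determined.

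In this paper we ask *how accurate `FedSplit` can be made by feeding back any fixed linear combination of past compression errors*. For smooth, strongly convex objectives and bounded-error compressors, we first find the exact worst-case bias of `Eco-FedSplit`. It does not vanish with $\lambda$. We then determine the optimal worst-case bias over rules of all finite orders: exactly in a parameter region that we characterize, asymptotically as $\kappa\to\infty$ with $\gamma\sqrt{\mu L}$ fixed, and within a factor of two everywhere. Finally, we show that `Eco-FedSplit` reaches arbitrary accuracy on average if the step-size grows and $\lambda$ tends to *two* at a matching rate.

Our proofs use Zames–Falb multipliers [9, 10] and the logarithmic integral argument of noise shaping [11]. The combination of duality and lifting to higher dimensions follows Kharitenko and Scherer [12], who used it for a stability test. Realizing cycles with squared distance functions is an idea of [13].

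**Notation and definitions:** We fix $0<\mu<L$, $\epsilon>0$ and a step-size $\gamma>0$, and write

$$\kappa=\frac L\mu,\qquad \tau=\gamma\sqrt{\mu L},\qquad C=\frac{\sqrt\kappa+1/\sqrt\kappa}{2},\qquad S=\frac{\sqrt\kappa-1/\sqrt\kappa}{2}.$$

Thus $C+S=\sqrt\kappa$ and $C^2-S^2=1$. The step-size of [1, 6] corresponds to $\tau=1$. We let $\mathbf{prox}_{\gamma f}=(I+\gamma\nabla f)^{-1}$ and $\mathbf{refl}_{\gamma f}=2\mathbf{prox}_{\gamma f}-I$. For $z=(z_1,\dots,z_n)$ we set $\|z\|_n^2=\frac1n\sum_i\|z_i\|^2$. The imaginary unit is $\mathrm j$, complex inner products are linear in the first argument, and $\int$ denotes the mean over $\omega\in[0,2\pi]$.

## 2. FedSplit WITH LINEAR COMPENSATION

We minimize $\frac1n\sum_{i=1}^nf_i(x)$ over $\mathbb R^d$, where each $f_i$ is $\mu$-strongly convex and $L$-smooth. The solution is $x^\star$. As in [6], an *$\epsilon$-compressor* is a map $Q:\mathbb R^d\to\mathbb R^d$ with $\|Q(u)-u\|\le\epsilon$ for all $u$.

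A *compensator* is a real polynomial $N(q)=\sum_{l=0}^rh_lq^l$ with $h_0=1$. Starting from $\bar z^0=z_i^0=x^0$, with $e_i^k=0$ for $k\le0$, it defines the iteration

$$\begin{aligned}
z_i^{k+1}&=\mathbf{refl}_{\gamma f_i}(2\bar z^k-z_i^k), & u_i^{k+1}&=z_i^{k+1}-\sum_{l=1}^rh_le_i^{k+1-l},\\
e_i^{k+1}&=u_i^{k+1}-Q(u_i^{k+1}), & \bar z^{k+1}&=\frac1n\sum_{i=1}^nQ(u_i^{k+1}).
\end{aligned}\tag{1}$$

Direct compression is $N=1$. `Eco-FedSplit` is $N_\lambda(q)=1-(1-\lambda)q$, together with the output

$$x^{k+1}=(1-\lambda)x^k+\lambda\bar z^{k+1}.\tag{2}$$

We allow any $\lambda\in(0,2)$. Since the master can remove fluctuations by averaging, we measure the error that survives averaging.

**Definition 1** (Worst-Case Bias)**.** *The worst-case bias of $N$ is*

$$W(N)=\sup\ \limsup_{K\to\infty}\Big\|\frac1K\sum_{k=1}^K\bar z^k-x^\star\Big\|,$$

*where the supremum is over $n$, $d$, the functions $f_i$, the $\epsilon$-compressor and $x^0$. The optimal bias is $W^\star=\inf_NW(N)$.*

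The iterates are bounded (Section 5.1). Summing (2) therefore shows that the running averages of $x^k$ and $\bar z^k$ differ by $O(1/K)$. In particular, a lower bound on the bias also bounds $\limsup_k\|x^k-x^\star\|$ from below.

## 3. Eco-FedSplit - LIMITATIONS

Our first result gives the bias for every $\lambda$ and every step-size. For $\nu,G\ge0$, define

$$\Psi(\nu,G)=\max_{0\le\theta\le1}\Big\{C\nu\theta+S\sqrt{\nu^2\theta^2+G^2(1-\theta^2)}\Big\}.$$

**Theorem 1.** *For every $\gamma>0$ and $\lambda\in(0,2)$,*

$$W(N_\lambda)=\epsilon\,\Psi(\lambda/\tau,\,2-\lambda).$$

*The supremum is attained with $d=3$ and any number of identical workers. Moreover, there is a constant $c_0$, depending only on $\kappa$ and $\tau$, such that every run with $\lambda\in(0,1]$ satisfies*

$$\limsup_{k\to\infty}\|x^k-x^\star\|\le W(N_\lambda)+c_0\sqrt\lambda\,\epsilon.$$

*Hence the worst case of $\limsup_k\|x^k-x^\star\|$ tends to $(\sqrt\kappa-1/\sqrt\kappa)\epsilon$ as $\lambda\to0$.*

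At $\tau=1$, direct compression has bias $\sqrt\kappa\,\epsilon$. Full compensation thus improves the worst case only by the factor $1-1/\kappa$. Taking $\theta=0$ also gives $W(N_\lambda)\ge S\epsilon$ for every $\lambda\le1$ and every step-size.

Theorem 1 contradicts the bounds $\epsilon$ and $\lambda\epsilon$ in Theorems 2 and 3 of [6]. The recursions stated there have no compression term in the estimate for the workers' variables. That is correct if the workers receive the uncompressed average, but in the algorithm they receive $\bar z^k$.

For quadratic objectives the bias does vanish with $\lambda$: averaging (3) and (4) below over time bounds it by $\lambda\epsilon/(\gamma\mu)$. A nonlinear proximal map, however, can turn an oscillation with zero mean into a constant offset. A similar effect biases constant-step stochastic gradient descent [14]. The next result shows that ordinary rounding is enough to cause it.

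**Proposition 1.** *There is a scalar problem with $\tau=1$, and a uniform quantizer with $\epsilon=1$, on which `Eco-FedSplit` satisfies $\limsup_k|x^k-x^\star|\ge\frac12-\lambda$ from every initial point.*

The following example gives the proof.

**Example 1** (Rounding)**.** Let $n=d=\gamma=1$, with $f_1(x)=x^2/4$ for $x\ge0$ and $f_1(x)=x^2$ for $x<0$. Then $\mu=1/2$, $L=2$, $x^\star=0$ and $\mathbf{refl}_{f_1}(v)=|v|/3$. Let $Q$ round to a nearest odd integer. For $k\ge1$ we have $z_1^k\ge0$ and $|\bar z^k|\ge1$, so

$$3z_1^{k+1}=|2\bar z^k-z_1^k|\ge2-z_1^k.$$

The running averages of $z_1^k$ therefore have lower limit at least $1/2$. Since $\bar z^k=z_1^k-e_1^k+(1-\lambda)e_1^{k-1}$, those of $\bar z^k$ and $x^k$ have lower limit at least $1/2-\lambda$. ∎

## 4. OPTIMAL COMPENSATION

In oversampled analog-to-digital conversion, higher-order feedback gives far higher accuracy. For `FedSplit`, no order removes the bias.

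**Theorem 2.** *For all $0<\mu<L$ and $\gamma>0$,*

$$\frac{S\epsilon}{\sqrt{1+\tau^2}}\ \le\ W^\star\ \le\ \frac{2S\epsilon}{1+\tau}.$$

*(a) The upper bound is an equality if and only if $\gamma(L-\mu)\le(1+\tau)^2$.*

*(b) For fixed $\tau$, the ratio of $W^\star$ to the lower bound tends to one as $\kappa\to\infty$.*

The two bounds differ by a factor less than two. The condition in (a) holds if $\gamma\le1/L$, if $\gamma\ge1/\mu$, and for all $\gamma$ if $\kappa\le9+4\sqrt5$. The lower bounds use two workers, but no fixed dimension. At the standard step-size $\tau=1$, the results compare as follows.

| Scheme | Worst-case bias |
|---|---|
| Direct compression | $\sqrt\kappa\,\epsilon$ |
| `Eco-FedSplit`, $\lambda\to0$ | $(1-1/\kappa)\sqrt\kappa\,\epsilon$ |
| Infimum over compensators, $\kappa\le9+4\sqrt5$ | $\frac12(1-1/\kappa)\sqrt\kappa\,\epsilon$ |
| Infimum over compensators, $\kappa\to\infty$ | $\big(\frac1{2\sqrt2}+o(1)\big)\sqrt\kappa\,\epsilon$ |

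Thus, at this step-size, the largest gain that linear compensation offers over direct compression tends to $2\sqrt2$ as $\kappa\to\infty$.

By Theorem 2, a vanishing worst-case bias requires $\gamma\to\infty$. In that regime, one step of memory suffices.

**Theorem 3.** *Run `Eco-FedSplit` with $\lambda=2\tau/(1+\tau)$. Then $W(N_\lambda)=2\sqrt\kappa\,\epsilon/(1+\tau)$. Moreover, for every $K\ge1$, the local models $p_i^k=\mathbf{prox}_{\gamma f_i}(2\bar z^k-z_i^k)$ satisfy*

$$\frac1{nK}\sum_{k=0}^{K-1}\sum_{i=1}^n\|p_i^k-x^\star\|^2\le\frac{4\kappa\epsilon^2}{(1+\tau)^2}+\frac{\kappa\,\|z^0-z^\star\|_n^2}{2\tau(\sqrt\kappa-1)K},$$

*where $z_i^\star=x^\star-\gamma\nabla f_i(x^\star)$.*

This bias is within a factor $4\kappa/(\kappa-1)$ of $W^\star$ at every step-size. For $\tau>1$ we have $\lambda>1$, so each worker *subtracts* part of its previous error from the next message. The price is speed: the contraction factor of the splitting iteration becomes $1-2/(1+\tau\sqrt\kappa)$.

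## 5. PROOFS

### 5.1. Preliminaries

Subtract $z_i^\star$ from $z_i^k$ and $x^\star$ from $\bar z^k$, and replace $f_i(x)$ by $f_i(x^\star+x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x\rangle$. This preserves the reflection step, and we leave the errors unchanged. For upper bounds we may thus assume $x^\star=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$.

Let $m^k$ and $e^k$ be the averages of $z_i^k$ and $e_i^k$ over the workers. Then $\|e^k\|\le\epsilon$ and

$$\bar z^k=m^k+\delta^k,\qquad\delta^k=-\sum_{l=0}^rh_le^{k-l}.\tag{3}$$

Define

$$\begin{aligned}
p_i^k&=\bar z^k+\tfrac12(z_i^{k+1}-z_i^k), & \tau g_i^k&=\bar z^k-\tfrac12(z_i^{k+1}+z_i^k),\\
A_i^k&=g_i^k-p_i^k/\sqrt\kappa, & B_i^k&=\sqrt\kappa\,p_i^k-g_i^k.
\end{aligned}\tag{4}$$

We have $p_i^k+\tau g_i^k=2\bar z^k-z_i^k$ and $p_i^k-\tau g_i^k=z_i^{k+1}$. So the reflection step holds if and only if $g_i^k=\nabla f_i(p_i^k)/\sqrt{\mu L}$. Also, for real vectors,

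$$\langle A,B\rangle=S^2\|g\|^2-\|p-Cg\|^2.\tag{5}$$

The map $\mathbf{refl}_{\gamma f_i}$ is $\rho$-Lipschitz with $\rho=\max_{h\in\{\mu,L\}}|1-\gamma h|/(1+\gamma h)<1$ [15]. The map $(z_i)\mapsto(2m-z_i)$ is an isometry. Two trajectories with perturbations $\delta$ and $\tilde\delta$ therefore satisfy

$$\|z^{k+1}-\tilde z^{k+1}\|_n\le\rho\big(\|z^k-\tilde z^k\|_n+2\|\delta^k-\tilde\delta^k\|\big).\tag{6}$$

Comparison with the zero trajectory gives $\|z^k\|_n\le2\epsilon\sum_l|h_l|/(1-\rho)$ for all large $k$.

The function $\varphi_i=f_i/\sqrt{\mu L}-\|\cdot\|^2/(2\sqrt\kappa)$ is convex and $2S$-smooth. By [16, Theorem 2.1.5],

$$\varphi_i(p')\ge\varphi_i(p)+\langle\nabla\varphi_i(p),p'-p\rangle+\frac{\|\nabla\varphi_i(p')-\nabla\varphi_i(p)\|^2}{4S}.$$

Along a run, $\nabla\varphi_i(p_i^k)=A_i^k$ and $2Sp_i^k=A_i^k+B_i^k$. Put $\psi_i^k=2S\varphi_i(p_i^k)-\|A_i^k\|^2/2$. Applying the inequality to two iterates, and in both orders to an iterate and the origin, gives

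$$\langle A_i^k,B_i^k-B_i^{k+l}\rangle\ge\psi_i^k-\psi_i^{k+l},\qquad0\le\psi_i^k\le\langle A_i^k,B_i^k\rangle.\tag{7}$$

### 5.2. Cycles and multipliers

A *$P$-cycle* is any collection of $P$-periodic sequences $z_1,\dots,z_n,e$ in a Euclidean space, with the other variables defined by (3) and (4). It need not come from a run. We associate with it

$$R(l)=\frac1{nP}\sum_{i=1}^n\sum_{k=1}^P\langle A_i^k,B_i^{k+l}\rangle,\qquad E=\frac1P\sum_{k=1}^P\|e^k\|^2.$$

A *multiplier* is a finite sum $\Pi(\omega)=1+\sum_{l\ne0}t_l(1-\mathrm e^{-\mathrm jl\omega})$ with $t_l\ge0$. Write $c=\cos(\omega/2)$, $\sigma=\sin(\omega/2)$, $|N|=|N(\mathrm e^{\mathrm j\omega})|$, and

$$D=\sigma^2+\tau^2c^2,\qquad X=\operatorname{Re}\Pi\ge1,\qquad Z=DX-S\tau\sin\omega\operatorname{Im}\Pi.$$

We call $\Pi$ *admissible* if $0<Z\le(1+\tau^2)X$ for all $\omega$. Since $0<D<1+\tau^2$, the multiplier $\Pi=1$ is admissible.

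Expand each sequence of a cycle as $x^k=\sum_\omega\hat x(\omega)\mathrm e^{\mathrm j\omega k}$ over the grid $\Omega_P=\{2\pi l/P:0\le l<P\}$. Then $\|\hat\delta\|=|N|\,\|\hat e\|$, and Parseval's identity gives

$$J:=R(0)+\sum_lt_l\big(R(0)-R(l)\big)=\sum_{\omega\in\Omega_P}\frac1n\sum_{i=1}^n\operatorname{Re}\big(\Pi\langle\hat A_i,\hat B_i\rangle\big).\tag{8}$$

**Lemma 1.** *Let $\hat A,\hat B$ be the averages of $\hat A_i,\hat B_i$. The term of frequency $\omega$ in (8) equals*

$$\operatorname{Re}\big(\Pi\langle\hat A,\hat B\rangle\big)-\frac{(1+\tau^2)X-Z}{n\tau^2}\sum_i\|\hat z_i-\hat m\|^2.$$

*Fix $\hat\delta$ and let $\hat m$ range over complex vectors. If $Z>0$, the first term has maximum $S^2|\Pi|^2\|\hat\delta\|^2/Z$. It is unbounded above if $Z<0$, or if $Z=0$ and $\hat\delta\ne0$.*

*Proof.* Put $a=\gamma\mu$ and $b=\gamma L$, so that $ab=\tau^2$ and $(b-a)c\sigma=S\tau\sin\omega$. With $y_i=\mathrm e^{\mathrm j\omega/2}(\hat z_i-\hat m)$, equation (4) gives

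$$\tau(\hat A_i-\hat A)=-(c+\mathrm ja\sigma)y_i,\qquad\tau(\hat B_i-\hat B)=(c+\mathrm jb\sigma)y_i.$$

The inner product of these vectors is $-(1+\tau^2-D-\mathrm jS\tau\sin\omega)\|y_i\|^2$. Splitting into averages and deviations proves the first claim.

Now let $y=\mathrm e^{\mathrm j\omega/2}\hat m$, $\alpha=ac+\mathrm j\sigma\ne0$ and $\beta=bc+\mathrm j\sigma\ne0$. Then

$$\tau\hat A=(1-a)\hat\delta-\alpha y,\qquad\tau\hat B=(b-1)\hat\delta+\beta y.$$

Hence $\beta\hat A+\alpha\hat B=2S\delta'$, where $\delta'=\mathrm e^{\mathrm j\omega/2}\hat\delta$. We can therefore write

$$\beta\hat A=S\delta'+v,\qquad\alpha\hat B=S\delta'-v,\tag{9}$$

and $v$ ranges over all complex vectors as $\hat m$ does. With $\chi=\Pi/(\beta\bar\alpha)$,

$$\operatorname{Re}\big(\Pi\langle\hat A,\hat B\rangle\big)=\operatorname{Re}\chi\,\big(S^2\|\hat\delta\|^2-\|v\|^2\big)-2S\operatorname{Im}\chi\,\operatorname{Im}\langle v,\delta'\rangle.$$

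Since $\beta\bar\alpha=D-\mathrm jS\tau\sin\omega$, we have $\operatorname{Re}\chi=Z/|\alpha\beta|^2$. If $Z>0$, completing the square gives the maximum $S^2\|\hat\delta\|^2|\chi|^2/\operatorname{Re}\chi$, as claimed. The other cases follow from the same expression and $\chi\ne0$. ∎

The next lemma turns a multiplier into an upper bound.

**Lemma 2.** *Let $\Pi$ be admissible, $\nu=|N(1)|/\tau$ and $G=\max_\omega|N||\Pi|/\sqrt Z$. On every run, for all large $k$ and all $K\ge1$,*

$$\Big\|\frac1K\sum_{l=1}^K\bar z^{k+l}-x^\star\Big\|\le\epsilon\Big(\Psi(\nu,G)+\frac{c_0}{\sqrt K}\Big).$$

*Here $c_0$ depends only on $\kappa$, $\tau$, $\Pi$ and upper bounds on $r$ and $\sum_l|h_l|$. In particular, $W(N)\le\epsilon\Psi(\nu,G)$.*

*Proof.* Form a $K$-cycle by repeating the values of $z_i$ and $e$ at times $k+1,\dots,k+K$. Its other variables agree with those of the run at all but at most $r+1$ times per period. By (6), all variables are $O(\epsilon)$ in $\|\cdot\|_n$ for large $k$. Summing (7) over the window and the workers therefore gives $J\ge-O(\epsilon^2/K)$.

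Let $M$ be the time average of $\bar z$ in the cycle. It differs from the window average of the run by $O(\epsilon/K)$. Put $\theta=\|\hat e(0)\|/\epsilon\in[0,1]$. At $\omega=0$ we have $\Pi=1$, and the worker averages satisfy $\hat p=M$ and $\hat g=\hat\delta/\tau$. Thus $\|\hat g\|=\nu\theta\epsilon$.

By admissibility, the deviation terms in Lemma 1 are nonpositive. Use (5) at $\omega=0$, Lemma 1 elsewhere, and $\sum_{\omega\ne0}\|\hat e\|^2\le(1-\theta^2)\epsilon^2$. This gives

$$\|M-C\hat g\|^2\le S^2\epsilon^2\big(\nu^2\theta^2+G^2(1-\theta^2)\big)+O(\epsilon^2/K).$$

The triangle inequality completes the proof. ∎

Conversely, a suitable cycle can be turned into a biased run.

**Lemma 3.** *Let $\theta\in[0,1]$ and $\nu=|N(1)|/\tau$. Suppose that a cycle with $n=2$ satisfies $E\le(1-\theta^2)\epsilon^2$, $R(0)\ge0$ and $R(l)\le R(0)$ for all $l$. Then some run has bias at least*

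$$M=C\nu\theta\epsilon+\sqrt{S^2\nu^2\theta^2\epsilon^2+R(0)}.$$

*Proof. Step 1: symmetrization.* Take the orthogonal direct sum of the $P$ time shifts of the cycle and of their copies with the workers interchanged. Scale it by $1/\sqrt{2P}$. The new cycle satisfies $\|e^k\|^2=E$ and $\langle A_i^k,B_i^{k+l}\rangle=R(l)$ for all $i,k,l$.

*Step 2: the offset.* Put $g_0=\nu\theta\epsilon$. Append a constant coordinate in which $z_i=M-\tau g_0$ and $e=\pm\theta\epsilon$, with the sign chosen so that $\delta=\tau g_0$. In this coordinate $\bar z=p_i=M$ and $g_i=g_0$. By (5), it adds $-R(0)$ to every inner product. We now have $\|e^k\|\le\epsilon$ and

$$\langle A_i^k,B_i^{k'}\rangle\le0,\qquad\langle A_i^k,B_i^k\rangle=0\qquad\text{for all }i,k,k'.\tag{10}$$

*Step 3: the objectives.* Let $\mathcal K_i$ be the convex cone generated by the finitely many vectors $A_i^k$, and set

$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\|\operatorname{proj}_{\mathcal K_i}x\|^2.$$

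The function $\frac12\|\operatorname{proj}_{\mathcal K_i}x\|^2$ is half the squared distance to the polar cone. It is convex and has the $1$-Lipschitz gradient $\operatorname{proj}_{\mathcal K_i}x$. Thus $f_i$ is $\mu$-strongly convex and $L$-smooth, and $x^\star=0$.

By (10), $2Sp_i^k=A_i^k+B_i^k$ is an orthogonal decomposition into a vector of $\mathcal K_i$ and a vector of its polar. Hence $\operatorname{proj}_{\mathcal K_i}p_i^k=A_i^k/(2S)$, and

$$\nabla f_i(p_i^k)/\sqrt{\mu L}=p_i^k/\sqrt\kappa+A_i^k=g_i^k.$$

The cycle therefore obeys the reflection step. By (6), every run with errors $e_i^k=e^k$ for $k\ge1$ converges to the cycle, and so has bias at least $M$.

*Step 4: the compressor.* Choose $h\in[\mu,L]$ with $\gamma h\ne1$, and let $s=(1-\gamma h)/(1+\gamma h)$. Append a last coordinate with objective $hx^2/2$, initial value $1$ and zero error. In this coordinate $u_i^k=s^k$, and these values are distinct and tend to zero. Define $Q(u)=u-e^k$ if the last coordinate of $u$ is $s^k$ for some $k\ge1$, and $Q(u)=u$ otherwise. This is a single $\epsilon$-compressor, and by induction it produces the required errors. ∎

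### 5.3. Proof of Theorem 1

We have $|N_\lambda|^2=\lambda^2c^2+(2-\lambda)^2\sigma^2$. Lemma 2 with $\Pi=1$ thus applies with $\nu=\lambda/\tau$ and $G=\max\{\nu,2-\lambda\}$. If $2-\lambda\le\nu$, both $\Psi(\nu,G)$ and $\Psi(\nu,2-\lambda)$ equal $\sqrt\kappa\,\nu$. Hence $W(N_\lambda)\le\epsilon\Psi(\nu,2-\lambda)$ in all cases.

For the lower bound, take a maximizing $\theta$ and the scalar $2$-cycle

$$e^k=(-1)^k\sqrt{1-\theta^2}\,\epsilon,\qquad\delta^k=-(2-\lambda)e^k,\qquad z_i^k=(\tau C-1)\delta^k.$$

Then $p_i^k=\delta^k$, $g_i^k=C\delta^k$ and $A_i^k=B_i^k=S\delta^k$. Thus $R(l)=(-1)^lS^2(2-\lambda)^2(1-\theta^2)\epsilon^2$, and Lemma 3 gives the matching bound. Step 1 is unnecessary for this cycle, so the instance has $d=3$ and works with any number of identical workers.

Finally, let $\lambda\le1$ and set $\bar z^k=x^0$ for $k<0$. By (2),

$$x^k=\sum_{K\ge1}\lambda^2K(1-\lambda)^{K-1}\cdot\frac1K\sum_{l=0}^{K-1}\bar z^{k-l}.$$

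The weights $\lambda^2K(1-\lambda)^{K-1}$ sum to one. Under them the mean of $1/K$ is $\lambda$, so the mean of $1/\sqrt K$ is at most $\sqrt\lambda$. The windows that start too early for Lemma 2 have total weight tending to zero as $k\to\infty$. This proves the bound on $x^k$. The limit follows from continuity of $\Psi$ and $\Psi(0,2)=2S$. ∎

### 5.4. Proof of Theorem 2

We first show that a small bias forces a multiplier to exist.

**Lemma 4.** *Let $w>W(N)$. For every large $P$, there is a multiplier with lags $1\le l<P$ such that, on $\Omega_P$,*

$$S^2\epsilon^2|N|^2|\Pi|^2\le w^2Z,\qquad Z\le(1+\tau^2)X.\tag{11}$$

*Proof.* Consider the vectors

$$\big(R(0)-w^2E/\epsilon^2,\ R(0)-R(1),\ \dots,\ R(0)-R(P-1)\big)$$

arising from $P$-cycles with $n=2$, in all dimensions. Scaling and direct sums show that they form a convex cone. The cone misses the open positive orthant. Otherwise we could scale a cycle to have $E\le\epsilon^2$ and $R(0)>w^2$, and Lemma 3 with $\theta=0$ would give $W(N)>w$. By separation, some nonzero $(t_0,\dots,t_{P-1})\ge0$ has nonpositive inner product with the whole cone.

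We test this on cycles with values in $\mathbb C\cong\mathbb R^2$ and a single frequency $\omega\in\Omega_P$. For such a cycle, $J$ is the expression in Lemma 1.

For large $P$, we have $|N|\ne0$ at $\omega=2\pi/P$. By (9), we can then choose $\hat e$ and $\hat z_1=\hat z_2$ so that $\hat A=\hat B=1$. This gives $R(l)=\cos(2\pi l/P)<R(0)$ for $0<l<P$, which rules out $t_0=0$.

Normalize $t_0=1$, so that $J\le w^2E/\epsilon^2$ for all these cycles. Taking $\hat z_1=\hat z_2$ and $\hat e=1$, and maximizing over $\hat m$ in Lemma 1, gives the first inequality in (11). Where $|N|=0$, it states only that $Z\ge0$. Taking $\hat z_1=-\hat z_2\ne0$ and $\hat e=0$ gives the second. ∎

We use two elementary identities. With $\xi=(1-\tau)/(1+\tau)$ and $\eta=2S\tau/(1+\tau)^2=\gamma(L-\mu)/(1+\tau)^2$,

$$D=\frac{(1+\tau)^2}4|1-\xi\mathrm e^{\mathrm j\omega}|^2,\qquad\frac{S\tau\sin\omega}D=2\eta\sum_{l\ge1}\xi^{l-1}\sin l\omega.\tag{12}$$

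In particular, $\exp\int\log D=(1+\tau)^2/4$.

*The lower bound.* Since $|\Pi|\ge X\ge1$, (11) implies $S^2\epsilon^2|N|^2\le w^2(1+\tau^2)$ on $\Omega_P$. For $P>r$, the grid mean of $|N|^2$ is $\sum_lh_l^2\ge1$. Hence $w\ge S\epsilon/\sqrt{1+\tau^2}$.

*The upper bound.* We claim that every admissible $\Pi$ satisfies

$$W^\star\le S\epsilon\,\Gamma(\Pi),\qquad\text{where }\ \Gamma(\Pi)^2=\exp\int\log\frac{|\Pi|^2}Z.\tag{13}$$

Both $Z$ and $|\Pi|^2$ are positive, even trigonometric polynomials. By the Fejér–Riesz theorem, each is its geometric mean times the squared modulus of a real polynomial that equals $1$ at the origin and has no zeros in the closed unit disc. The quotient $H$ of these polynomials satisfies $H(0)=1$ and $|H||\Pi|/\sqrt Z=\Gamma(\Pi)$ on the circle.

For $0<s<1$, let $H_s(q)=H(q)(1-q)/(1-sq)$. Then $H_s(1)=0$, and $|H_s|\le2|H|/(1+s)$ on the circle. The Taylor polynomials of $H_s$ are compensators and converge to it uniformly there. Lemma 2 and continuity of $\Psi$ give $W^\star\le2S\epsilon\Gamma(\Pi)/(1+s)$. Letting $s\to1$ proves (13). The choice $\Pi=1$ gives $W^\star\le2S\epsilon/(1+\tau)$.

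*Part (a), necessity.* The multiplier $\Pi=1+t(1-\mathrm e^{\mathrm j\omega})$ is admissible for small $t>0$. It has

$$\int\log|\Pi|^2=2\log(1+t),\qquad Z=D(1+t-t\cos\omega)+tS\tau\sin^2\omega.$$

By (12), the derivative of $\log\Gamma(\Pi)^2$ at $t=0$ is $1-\eta$. If $\eta>1$, then (13) gives $W^\star<2S\epsilon/(1+\tau)$.

*Part (a), sufficiency.* Let $\eta\le1$. Fix $N$ and $w>W(N)$, and take the multipliers of Lemma 4. Write $\mathbb E_P$ for the mean over $\Omega_P$, and put $\Lambda=1+2\sum_lt_l$. Then $1\le X\le\Lambda$ and $\mathbb E_PX=(1+\Lambda)/2$. The logarithm lies above its chord on $[1,\Lambda]$, so

$$\mathbb E_P\log X^2\ge\log\Lambda.\tag{14}$$

By (12), for $1\le l<P$,

$$\mathbb E_P\frac{S\tau\sin\omega\,\sin l\omega}D=\eta\,\frac{\xi^{l-1}-\xi^{P-l-1}}{1-\xi^P}.$$

This has modulus at most $1+o(1)$ as $P\to\infty$, uniformly in $l$. Hence $\mathbb E_P(Z/D)\le(1+o(1))\Lambda$. With $\Phi=|N|^2/D$, inequality (11) now gives

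$$S^2\epsilon^2\,\mathbb E_P(\Phi X^2)\le(1+o(1))\,w^2\Lambda.\tag{15}$$

Since $\Phi$ is continuous with finitely many zeros, there is $\phi_0>0$ such that $\Phi\ge\phi_0$ on at least three quarters of $\Omega_P$ for all large $P$. These points contribute at least $\Lambda/4$ to $\mathbb E_PX$. By Cauchy–Schwarz, $\mathbb E_P(\Phi X^2)\ge\phi_0\Lambda^2/16$. Thus (15) gives $\Lambda\le\Lambda_0$ for all large $P$, with $\Lambda_0$ independent of $P$.

For $s>0$, the arithmetic–geometric mean inequality and (14) give

$$\mathbb E_P(\Phi X^2)\ge\mathbb E_P\big((\Phi+s)X^2\big)-s\Lambda^2\ge\Lambda\Big(\exp\mathbb E_P\log(\Phi+s)-s\Lambda_0\Big).$$

Insert this in (15), let $P\to\infty$, and then let $s\to0$. We obtain

$$w^2\ge S^2\epsilon^2\exp\int\log\Phi\ge\frac{4S^2\epsilon^2}{(1+\tau)^2}.$$

The last step uses Jensen's formula, which gives $\int\log|N|\ge\log|N(0)|=0$. This proves (a).

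*Part (b).* For $s>0$, the function $V_s=(1+\tau^2-D)/(\sin^2\omega+s)$ is continuous, even and positive. Moreover, $D+V_s\sin^2\omega<1+\tau^2$, and the left side increases to $1+\tau^2$ almost everywhere as $s\downarrow0$. By uniform approximation, there is a positive, even trigonometric polynomial $V$ such that $D+V\sin^2\omega<1+\tau^2$ and $\int\log(D+V\sin^2\omega)$ is as close to $\log(1+\tau^2)$ as we wish. It does not depend on $\kappa$.

Write $-V\sin\omega=\sum_{l\ge1}v_l\sin l\omega$, and choose $t_{\pm l}=\max\{\pm v_l,0\}/(S\tau)$. Then $Z=DX+V\sin^2\omega$. As $\kappa\to\infty$, we have $\Pi\to1$ uniformly. So $\Pi$ is eventually admissible, and

$$\Gamma(\Pi)^2\to\exp\Big(-\int\log(D+V\sin^2\omega)\Big).$$

Now (13) and the lower bound prove (b). ∎

### 5.5. Proof of Theorem 3

Here $\lambda/\tau=2-\lambda=2/(1+\tau)$, so Theorem 1 gives the bias. For the second claim, use the normalization of Section 5.1 and put

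$$y_i^k=2m^k-z_i^k+2(1-\lambda)e^{k-1}=p_i^k+\tau g_i^k+2e^k.$$

The isometry $(z_i)\mapsto(2m-z_i)$ maps the vector with components $p_i^k-\tau g_i^k+2(1-\lambda)e^k$ to $y^{k+1}$. With $v^k=2e^k/(1+\tau)$, it follows that

$$\|y^k\|_n^2-\|y^{k+1}\|_n^2=\frac{4\tau}n\sum_i\langle p_i^k+v^k,\ g_i^k+v^k\rangle.\tag{16}$$

Drop the indices and let $s=\sqrt\kappa$, $U=g+v$ and $Y=p+sv$. Expanding both sides verifies the identity

$$\begin{aligned}
&(s+1)\Big[\langle p+v,g+v\rangle-\frac{s-1}{2\kappa}\big(\|p\|^2-\kappa\|v\|^2\big)\Big]\\
&\qquad=\langle A,B\rangle+\Big\|U+\frac{s-1}{2s}Y\Big\|^2+\frac{(s+1)^2}{4\kappa}\|Y\|^2.
\end{aligned}$$

The right side is nonnegative by (7). Hence (16) is at least

$$\frac{2\tau(\sqrt\kappa-1)}\kappa\Big(\|p^k\|_n^2-\frac{4\kappa\epsilon^2}{(1+\tau)^2}\Big).$$

Sum over $k=0,\dots,K-1$. In the original coordinates $\|y^0\|_n=\|z^0-z^\star\|_n$, which gives the claim. ∎

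## 6. CONCLUSION

We determined the worst-case bias of `Eco-FedSplit` on smooth, strongly convex problems under bounded-error compression. At a fixed step-size, no time-invariant linear compensator with finite memory removes it. Increasing the step-size while reversing the sign of the feedback drives it to zero, at a rate in $\gamma$ that no such compensator improves.

Two questions remain open. When $\gamma(L-\mu)>(1+\gamma\sqrt{\mu L})^2$, we know the optimal bias at finite $\kappa$ only within a factor of two. Also, our extremal compressors are adversarial, and the exact bias of specific compressors such as rounding may be smaller.
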